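# The Worst Duality Gap over All Decompositions of a Convex Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower semicontinuous convex function on a reflexive Banach space is minimized over a closed convex set that meets its domain. Each decomposition of the set as a finite intersection of closed convex sets gives a dual problem. We determine the infimum of the dual values over all decompositions. The hypotheses of a theorem of Bauschke are thereby replaced by a necessary and sufficient condition for every decomposition to have zero duality gap. We also characterize when every decomposition has both zero gap and a dual solution. In separable spaces, the worst dual value is expressed through the weakly compact sets that miss the feasible set. For bounded or finite-dimensional feasible sets, it is decided by a coercivity test and a codimension.

**Key Words.** Convex optimization, Fenchel duality, duality gap, intersections of convex sets.

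## 1. Introduction

Bauschke (Ref. 1) settled a conjecture of Deutsch, Li, and Swetits (Ref. 2) with a duality theorem, which we now recall.

Throughout, $X$ is a real reflexive Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and $C$ is a closed convex set with $C\cap\operatorname{dom}f\ne\varnothing$. We write $B$ for the closed unit ball, $f^*$ for the Fenchel conjugate, and $\sigma_D$, $N_D$ for the support function and normal cone of a set $D$. A *decomposition* of $C$ is a finite family of closed convex sets $C_1,\dots,C_m$ whose intersection is $C$. The problems of interest are

$$\text{(OP1)}\quad \alpha:=\inf_{x\in C}f(x),$$

$$\text{(OP2)}\quad \beta:=\sup_{y\in X^*}\,[-f^*(-y)-\sigma_C(y)],$$

$$\text{(OP3)}\quad \gamma:=\sup_{y_1,\dots,y_m\in X^*}\Big[-f^*\Big(-\sum_{i=1}^m y_i\Big)-\sum_{i=1}^m\sigma_{C_i}(y_i)\Big].$$

Weak duality gives $\gamma\le\beta\le\alpha<+\infty$.

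**Theorem 1.1.** See Ref. 1, Theorem 2.1. Let $X$ be a Hilbert space, let $0\in\operatorname{int}(\operatorname{dom}f^*)$, and let

$$C\cap\operatorname{int}(\operatorname{dom}f)\neq\varnothing.\tag{1}$$

Then (OP1) is solvable, and $\alpha=\gamma$ for every decomposition. Given a solution $\bar x$ of (OP1), solvability of (OP3) is equivalent to

$$0\in\partial f(\bar x)+\sum_{i=1}^mN_{C_i}(\bar x).\tag{2}$$

For each solution $(y_1,\dots,y_m)$ of (OP3), one has $y_i\in N_{C_i}(\bar x)$, and $\sum_i y_i$ solves (OP2).

The hypotheses involve only the pair $(f,C)$, whereas the conclusion covers all decompositions. We ask exactly which pairs give $\alpha=\gamma$ for all decompositions, and how large the gap can be for the other pairs.

Earlier work on zero duality gaps is of three kinds. First, there are sufficient conditions. These include boundedness of a nonempty solution set in $\mathbb R^n$ (Ref. 3, Section 30), the Attouch–Brezis condition (Ref. 4), conditions on the constraint functions (Refs. 5–6), and the weak local compactness conditions of Goberna, López, and Volle (Ref. 7). Second, for one given decomposition, Borwein, Burachik, and Yao (Ref. 8, Theorem 3.2) characterize the absence of a gap under all linear perturbations of $f$. Third, and closest to our question, Ernst and Volle (Ref. 9) study ordinary convex programs in Euclidean space. They characterize the objectives that have no gap whatever the constraints, and the feasible sets that have no gap whatever the objective.

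Here, the objective and the feasible set are both fixed, and the space may be infinite dimensional. Theorem 2.1 gives the worst dual value under the standing assumptions alone, and Theorem 2.2 provides ways to compute it. The lower bounds for $\gamma$ use familiar arguments. The main contribution is the construction of decompositions showing that these bounds are exact.

As an illustration, let $X=\mathbb R^n$, let (1) hold, and let $C$ contain no line. If the solution set of (OP1) is empty or unbounded, then Corollary 2.1 shows that the infimum of $\gamma$ over all decompositions is

$$\inf_Cf\ \text{ if }\dim C=n,\qquad \inf_{\operatorname{aff}C}f\ \text{ if }\dim C=n-1,\qquad \inf_Xf\ \text{ if }\dim C\le n-2.$$

## 2. New Results

Let $\gamma_*$ be the infimum of $\gamma$ over all decompositions of $C$. It is governed by two numbers.

For the first, put $S:=\operatorname{span}(C-C)$, with no closure taken, and let $k\in\{0,1,\dots,\infty\}$ be the algebraic codimension of $S$. Define

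$$\hat C:=\begin{cases}C,&k=0,\\ \operatorname{aff}C,&k=1,\\ X,&k\ge2,\end{cases}\qquad\quad \mu:=\sup_{y\in X^*}\,[-f^*(-y)-\sigma_{\hat C}(y)].$$

We will see that $\hat C$ is closed. If $k\ge2$, then $\mu=\inf_Xf$. Under (1), the Fenchel duality theorem (Ref. 10, Section 2.8) gives $\beta=\alpha$ and $\mu=\inf_{\hat C}f$, and both suprema are attained when finite.

For the second, call a decreasing sequence $(D_n)$ of closed convex sets a *nest* if $\bigcap_nD_n=C$, and define

$$\nu:=\inf\Big\{\lim_{n\to\infty}\,\inf_{D_n}f:\ (D_n)\text{ is a nest}\Big\}.$$

**Theorem 2.1.** Let $X$ be reflexive, let $f$ be convex and lower semicontinuous, and let $C$ be a closed convex set meeting $\operatorname{dom}f$.

(i) We have
$$\gamma_*=\max\{\mu,\nu\},$$
and decompositions into two sets give the same infimum. In particular, $\alpha=\gamma$ for every decomposition if and only if $\mu=\alpha$ or $\nu=\alpha$.

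(ii) Let $\alpha$ be finite. Then (OP3) has a solution of value $\alpha$ for every decomposition if and only if $\mu=\alpha$ and the supremum defining $\mu$ is attained. Under (1), this means that $\inf_{\hat C}f=\alpha$.

(iii) Let $\max\{\mu,\nu\}=\alpha$, and let $\bar x$ solve (OP1). For every decomposition, $(y_1,\dots,y_m)$ solves (OP3) if and only if $-\sum_iy_i\in\partial f(\bar x)$ and $y_i\in N_{C_i}(\bar x)$ for all $i$. In that case, $\sum_iy_i$ solves (OP2). Thus, solvability of (OP3) is equivalent to (2).

**Proof.** The argument has seven parts.

*Part 1. Preliminaries.* After a translation and the addition of a constant to $f$, we may assume that

$$0\in C,\qquad f(0)=0.\tag{3}$$

Given a decomposition, consider the convex function
$$\varphi(u_1,\dots,u_m):=\inf\{f(x):x+u_i\in C_i\text{ for all }i\}.$$
Its conjugate is $f^*(-\sum_iy_i)+\sum_i\sigma_{C_i}(y_i)$, so $\gamma=\varphi^{**}(0)$. The lower semicontinuous hull $\bar\varphi$ satisfies $\bar\varphi(0)\le\alpha<+\infty$. If $\bar\varphi(0)$ is finite, then $\bar\varphi$ is proper and equals $\varphi^{**}$. If $\bar\varphi(0)=-\infty$, then $\varphi^{**}(0)=-\infty$ too. This yields the standard formula

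$$\gamma=\lim_{\varepsilon\downarrow0}\ \inf\{f(x):\max_i\operatorname{dist}(x,C_i)\le\varepsilon\}.\tag{4}$$

Next, $S$ is closed if $k<\infty$. Indeed, let $P$ be a linear projection with kernel $S$ onto a finite-dimensional complement $Y$. The sets
$$n\,[(C\cap nB)-(C\cap nB)+(Y\cap B)]$$
are weakly compact, convex, and symmetric, and they cover $X$. By the Baire theorem, one of them is a neighborhood of $0$. Since $P$ is bounded on it, $P$ is continuous.

Call a sequence $(x_n)$ *admissible* if there is a nest with $x_n\in D_n$ for all $n$. Equivalently,
$$\bigcap_N\overline{\operatorname{conv}}\,(C\cup\{x_n:n\ge N\})=C.$$
All weak cluster points of an admissible sequence lie in $C$, and $\nu\le\liminf f(x_n)$. Conversely, for each real $r>\nu$, some admissible sequence satisfies $f(x_n)\le r$ for all $n$.

Admissibility passes to subsequences and, by (3), to $(t_nx_n)$ with $t_n\in[0,1]$. It also survives the addition of a norm null sequence, because $(D_n+\delta_nB)$ is a nest when $\delta_n\downarrow0$. In particular, $\operatorname{dist}(x_n,C)\to0$ implies admissibility.

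*Part 2. Lower Bound.* Fix a decomposition. The sets $\{x:\max_i\operatorname{dist}(x,C_i)\le1/n\}$ form a nest, so (4) gives $\gamma\ge\nu$. To obtain $\gamma\ge\mu$, we show that each $y\in\operatorname{dom}\sigma_{\hat C}$ can be written as

$$y=\sum_iy_i,\qquad\text{with}\quad\sum_i\sigma_{C_i}(y_i)\le\sigma_{\hat C}(y).\tag{5}$$

For $k\ge2$, only $y=0$ occurs, and (5) is trivial. Let $k\le1$, and set
$$G_j:=C_1\cap\dots\cap C_j,\qquad K_j:=\bigcup_{t>0}t\,(G_{j-1}-C_j)\quad(2\le j\le m).$$
Each $K_j$ is a convex cone containing $S$. If $K_j=X$, the Attouch–Brezis theorem (Ref. 4) states that
$$\sigma_{G_j}(y)=\min_{y'+y''=y}[\sigma_{G_{j-1}}(y')+\sigma_{C_j}(y'')],\qquad y\in X^*.$$
If every $K_j$ equals $X$, then (5) follows by induction and $\sigma_C\le\sigma_{\hat C}$.

Otherwise, let $j$ be the first index with $K_j\ne X$. Then $k=1$ and $\hat C=S=\ker h$ for some $h\in X^*$. Since $K_j+S=K_j$, we can choose the sign of $h$ so that $h\le0$ on $K_j$. By (3),
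$$\sigma_{G_{j-1}}(h)=0,\qquad\sigma_{C_j}(-h)=0.$$
The second equality gives (5) for $-h$. The first gives (5) for $h$, because the Attouch–Brezis theorem applies at all indices before $j$. As $\operatorname{dom}\sigma_{\hat C}=\mathbb Rh$, this proves (5).

*Part 3. From a Sequence to a Decomposition.* Let $k\ge1$. If $k<\infty$, a *test functional* is any $h\in S^\perp$ of norm one. If $k=\infty$, the only test functional is $h=0$.

**Claim A.** Let $h$ be a test functional, let $(x_n)$ be admissible with $h(x_n)\to0$, and let $0<\varepsilon_n\to0$. Then there is a decomposition $C=C_1\cap C_2$ such that
$$\max_{i=1,2}\operatorname{dist}(x_n,C_i)\le|h(x_n)|+\varepsilon_n,\qquad\text{for infinitely many }n.$$

We first choose $a_n,a_n'$ within distance $|h(x_n)|+\varepsilon_n$ of $x_n$ so that, for finite sums with nonnegative coefficients,

$$\sum_n(\lambda_na_n-\lambda_n'a_n')\in S\quad\Longrightarrow\quad\lambda_n=\lambda'_n=0\text{ for all }n.\tag{6}$$

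If $k=\infty$, choose these points successively to be linearly independent modulo $S$. This is possible because a proper subspace contains no ball. If $k<\infty$, take $e$ with $\|e\|=h(e)=1$, and put
$$a_n:=x_n-h(x_n)e+\varepsilon_ne,\qquad a_n':=x_n-h(x_n)e-\varepsilon_ne.$$
Then (6) follows by applying $h$. In both cases, Part 1 provides a nest with $a_n,a_n'\in D_n$.

We select indices $1=n_1<n_2<\cdots$ inductively. Given $n_1,\dots,n_j$, let $R_j:=j+\sum_{i\le j}\|a_{n_i}\|$ and
$$E_j:=\Big\{\sum_{i\le j}(\lambda_ia_{n_i}-\lambda_i'a_{n_i}'):\ \lambda_i,\lambda_i'\in[0,1],\ \sum_{i\le j}\lambda_i\ge1/j\Big\}.$$
The set $E_j$ is compact, and it misses $S$ by (6). The sets

$$\{(w,w')\in D_N\times D_N:\ \|w\|\le R_j,\ w'-w\in E_j\}\tag{7}$$

are weakly compact and decrease with $N$. Their intersection is empty, since $C-C\subset S$. Choose $n_{j+1}>n_j$ so that (7) is empty for $N=n_{j+1}$.

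Now define
$$C_1:=\overline{\operatorname{conv}}\,(C\cup\{a_{n_i}:i\ge1\}),\qquad C_2:=\overline{\operatorname{conv}}\,(C\cup\{a'_{n_i}:i\ge1\}).$$
The required distance estimate holds at every $n_i$. It remains to show that each $z\in C_1\cap C_2$ lies in $C$.

Write $z$ as a limit of convex combinations of points of $C$ and the points $a_{n_i}$. By a diagonal argument, we may assume that the coefficient of each $a_{n_i}$ converges to some $\lambda_i\in[0,1]$. Deleting the terms with $i\le j$ from such a combination leaves a point of $D_{n_{j+1}}$, because this convex set contains $0$. Passing to the limit, and arguing likewise for $C_2$, we obtain
$$w_j:=z-\sum_{i\le j}\lambda_ia_{n_i}\in D_{n_{j+1}},\qquad w_j':=z-\sum_{i\le j}\lambda_i'a_{n_i}'\in D_{n_{j+1}}.$$
If some $\lambda_i$ were positive, then $\|w_j\|\le R_j$ and $w_j'-w_j\in E_j$ for large $j$. This contradicts the choice of $n_{j+1}$. Hence $z=w_j\in D_{n_{j+1}}$ for all $j$, and so $z\in C$.

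*Part 4. Moving an Admissible Sequence.* Let
$$p(x):=\inf\{t>0:x\in t(B-C)\}.$$
This gauge is sublinear, $0\le p\le\|\cdot\|$, and $p(-c)\le1$ for $c\in C$. Say that $(u_n)$ *escapes* if
$$\inf\{p(w):w\in\operatorname{conv}\{u_n:n\ge N\}\}\to+\infty\qquad(N\to\infty).$$

**Claim B.** Let $(u_n)$ be admissible and escaping, and let $(b_j)$ be any sequence in $X$. Then, for suitable $n_1<n_2<\cdots$, the sequence
$$x_j:=(1-1/j)\,b_j+(1/j)\,u_{n_j}$$
is admissible.

We use a gliding hump argument. Put $\eta_j:=2^{-j-1}/(j(1+\|b_j\|))$. Choose the indices successively so that
$$p\ge M_j:=\eta_j^{-1}\Big(1+\sum_{i<j}\eta_i\|u_{n_i}\|\Big)\quad\text{on }\operatorname{conv}\{u_n:n\ge n_j\}.$$
For a finite sum $w=\sum_is_iu_{n_i}$ with $s_i\ge0$, we have
$$M_js_j\le p\Big(\sum_{i\ge j}s_iu_{n_i}\Big)\le p(w)+\sum_{i<j}s_i\|u_{n_i}\|.$$
Induction on $j$ gives

$$s_j\le\eta_j\,p(w).\tag{8}$$

Fix $J\ge1$, and consider a convex combination $z=\lambda_0c+\sum_{j\ge J}\lambda_jx_j$ with $c\in C$. Write $z=\lambda_0c+w+e$, where
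$$w:=\sum_{j\ge J}(\lambda_j/j)\,u_{n_j},\qquad e:=\sum_{j\ge J}\lambda_j(1-1/j)\,b_j.$$
By (8), $\|e\|\le2^{-J}p(w)$. Also, $p(w)\le\|z\|+\|e\|+1$. Therefore, $\|e\|\le2^{1-J}(\|z\|+1)$. If $(D_n)$ is a nest with $u_n\in D_n$, then $z-e\in D_{n_J}$. Hence
$$\operatorname{dist}(z,D_{n_J})\le2^{1-J}(\|z\|+1).$$
By continuity, this holds on $\overline{\operatorname{conv}}\,(C\cup\{x_j:j\ge J\})$. A point lying in all these closed hulls thus belongs to every $D_n$, and hence to $C$. This proves Claim B.

*Part 5. Upper Bound.* Fix a real $r>\max\{\mu,\nu\}$. To finish (i), we need a decomposition into two sets with $\gamma\le r$. For $k=0$, the decomposition $(C,X)$ has $\gamma=\mu$.

Let $k\ge1$. By Claim A and (4), it suffices to find a test functional $h$ and an admissible sequence with

$$h(x_n)\to0,\qquad\limsup f(x_n)\le r.\tag{9}$$

Take an admissible sequence $(z_n)$ with $f(z_n)\le r$. If $k=\infty$, it satisfies (9).

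For $1\le k<\infty$, there are a test functional $h$ and points $b_j$ with
$$h(b_j)\to0,\qquad f(b_j)\le r.$$
For $k=1$, this follows from (4) applied to the single set $\hat C$. For $k\ge2$, take $b_j\equiv b$ with $f(b)\le r$, and choose $h$ vanishing on $S+\mathbb Rb$.

If $\liminf|h(z_n)|=0$, a subsequence of $(z_n)$ satisfies (9). Otherwise, after passing to a subsequence and possibly changing the sign of $h$, we have $h(z_n)\ge\delta>0$. The sequence $u_n:=\delta z_n/h(z_n)$ is admissible, with
$$h(u_n)=\delta,\qquad f(u_n)\le\max\{r,0\}.$$

This sequence escapes. If it did not, there would be $R>0$, $w_N\in\operatorname{conv}\{u_n:n\ge N\}$, and $c_N\in C$ with $\|w_N+Rc_N\|\le R$ for all $N$. The sequence $(w_N+Rc_N)/(1+R)$ would be bounded and admissible, so it would have a weak cluster point in $C$. But $h$ equals $\delta/(1+R)$ along this sequence and vanishes on $C$, a contradiction.

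Claim B, applied to $(u_n)$ and $(b_j)$, now yields an admissible sequence satisfying (9).

*Part 6. Dual Attainment.* If $y$ attains $\mu=\alpha$, then (5) gives a solution of (OP3) of value $\alpha$ for every decomposition.

Conversely, suppose that no $y$ satisfies $-f^*(-y)-\sigma_{\hat C}(y)\ge\alpha$. If $k=0$, the decomposition $(C,X)$ has no dual solution of value $\alpha$. If $k\ge1$, there are a test functional $h$ and points $b_n$ with
$$f(b_n)+n|h(b_n)|<\alpha.$$
Indeed, for $k\ge2$ we have $\inf_Xf<\alpha$, so we can take $b_n\equiv b$ with $f(b)<\alpha$ and choose $h$ with $h(b)=0$. For $k=1$, the inequality $f+n|h|\ge\alpha$ on $X$ would give, by Fenchel duality, some $y\in[-n,n]h$ with $-f^*(-y)\ge\alpha$. This was excluded.

Let $t_n:=1/(n(1+\|b_n\|))$. Choose $c_n\in C$ with $f(c_n)$ so close to $\alpha$ that $x_n:=(1-t_n)c_n+t_nb_n$ satisfies
$$\delta_n:=\alpha-f(x_n)>n|h(x_n)|.$$
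Since $\operatorname{dist}(x_n,C)\le1/n$, the sequence is admissible and $h(x_n)\to0$. Claim A, with $\varepsilon_n:=\min\{1,\delta_n\}/n$, gives a decomposition such that $\max_i\operatorname{dist}(x_n,C_i)\le2\delta_n/n$ for infinitely many $n$. If $(y_1,y_2)$ had dual value $\alpha$, then for these $n$,
$$\alpha\le f(x_n)+\sum_{i=1}^2[\langle y_i,x_n\rangle-\sigma_{C_i}(y_i)]\le\alpha-\delta_n+\frac{2\delta_n}{n}(\|y_1\|+\|y_2\|).$$
This fails for large $n$, which proves (ii).

*Part 7. Multipliers.* By (i), the assumption in (iii) gives $\alpha=\beta=\gamma$. The rest is the usual Karush–Kuhn–Tucker argument, as in Ref. 1. With $y:=\sum_iy_i$, the difference between $\alpha$ and the objective of (OP3) is
$$[f(\bar x)+f^*(-y)+\langle y,\bar x\rangle]+\sum_i[\sigma_{C_i}(y_i)-\langle y_i,\bar x\rangle].$$
All brackets are nonnegative, and they all vanish exactly under the inclusions in (iii). Finally, $\sigma_C(y)\le\sum_i\sigma_{C_i}(y_i)$ shows that $y$ then solves (OP2). □

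We turn to the computation of $\nu$. Call a weakly compact set disjoint from $C$ a *screen*, and put
$$\theta:=\sup_{W\text{ a screen}}\ \inf\{f(x):\operatorname{conv}(C\cup\{x\})\cap W=\varnothing\}.$$
The infimum runs over the points from which $W$ hides no part of $C$. Testing convex sets against weakly compact sets is an idea familiar from Mosco convergence (Ref. 11).

Let $L:=\{x:C+\mathbb Rx=C\}$ be the lineality space of $C$. Note that $\operatorname{dom}\sigma_C\subset L^\perp$. We consider two conditions.

**(R)** There is a finite, possibly empty, set $F\subset\operatorname{dom}\sigma_C$ such that
$$\max\Big\{f(x),\ \max_{y\in F}\langle y,x\rangle\Big\}\to+\infty,\qquad\text{as }\operatorname{dist}(x,L)\to+\infty.$$

**(W)** The cone $\operatorname{dom}\sigma_C$ has nonempty interior in $L^\perp$.

Condition (W) is a version, modulo $L$, of the notion of a well-positioned set due to Adly, Ernst, and Théra (Ref. 12). It holds whenever the image of $C$ in $X/L$ is bounded or finite dimensional. In particular, it always holds in $\mathbb R^n$.

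**Theorem 2.2.** Let $X$, $f$, and $C$ be as in Theorem 2.1.

(i) We have $\theta\le\nu$. If $X$ is separable, then $\theta=\nu$, and hence $\gamma_*=\max\{\mu,\theta\}$.

(ii) If (R) holds, then $\nu=\beta$. If (R) holds with $\|x\|$ in place of $\operatorname{dist}(x,L)$, then $\nu=\alpha$ and (OP1) is solvable.

(iii) If (W) holds and (R) fails, then $\nu=\inf_Xf$.

The hypothesis $0\in\operatorname{int}(\operatorname{dom}f^*)$ says that $f(x)\to+\infty$ as $\|x\|\to+\infty$. It is therefore the case $F=\varnothing$ of the second statement in (ii). Together with Theorem 2.1, this recovers Theorem 1.1 in reflexive spaces and without (1). Statement (ii) is close in spirit to the sufficient conditions of Refs. 3 and 7, and (iii) supplies the converse.

**Proof.** We keep the normalization (3) and treat the statements in turn.

*Part 1. Screens.* If $W$ is a screen and $(D_n)$ is a nest, weak compactness gives $D_n\cap W=\varnothing$ for large $n$. For $x\in D_n$, the set $\operatorname{conv}(C\cup\{x\})$ then misses $W$. Hence $\theta\le\nu$.

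For the converse, we use the following observation. Let $A$ be finite, let $E:=\operatorname{conv}(C\cup A)$, and let $V$ be a closed ball at positive distance from $E$. Then there is a screen $W$ such that, for all $x$,

$$\operatorname{conv}(C\cup\{x\})\cap W=\varnothing\quad\Longrightarrow\quad\operatorname{conv}(E\cup\{x\})\cap V=\varnothing.\tag{10}$$

To see this, choose $y\in X^*$ and $s,\delta>0$ with $\sup_Ey<s$ and $s+\delta\le\inf_Vy$. Put
$$P:=\operatorname{conv}(A\cup\{0\}),\qquad R:=\sup_V\|\cdot\|+\sup_P\|\cdot\|,$$
$$W:=\{w:\langle y,w\rangle=s,\ \|w\|\le sR/\delta\}.$$
Then $W$ is a screen. A point of $V\cap\operatorname{conv}(E\cup\{x\})$ has the form $(1-t)a+tz$, with $a\in P$, $z\in\operatorname{conv}(C\cup\{x\})$, and $t\in[0,1]$. We have $\|tz\|\le R$ and $\langle y,tz\rangle\ge ts+\delta$. Thus $t>0$ and $\langle y,z\rangle>s$, and the point $sz/\langle y,z\rangle$ lies in $W\cap\operatorname{conv}(C\cup\{x\})$. This proves (10).

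Now let $X$ be separable, and fix a real $r>\theta$. We may assume that $C\ne X$. Cover $X\setminus C$ by a sequence of open balls $U_j$, with centers $z_j$ and radii $\rho_j$, such that $z_j+2\rho_jB$ misses $C$. Set $V_{j,n}:=z_j+(1+1/n)\rho_jB$. We construct points $x_n$ with $f(x_n)\le r$ such that

$$\operatorname{conv}(C\cup\{x_i:j\le i<n\})\cap V_{j,n}=\varnothing,\qquad j\le n.\tag{11}$$

For $j=n$, this is automatic. Suppose that (11) holds at stage $n$. For each $j\le n$, the convex hull in (11) is at positive distance from $V_{j,n+1}$, so (10) provides a screen $W_j$. The union of $W_1,\dots,W_n$ is a screen. As $r>\theta$, there is $x_n$ with $f(x_n)\le r$ such that $\operatorname{conv}(C\cup\{x_n\})$ misses this union. Then (11) holds at stage $n+1$.

It follows that $\overline{\operatorname{conv}}\,(C\cup\{x_i:i\ge j\})$ misses $U_j$ for every $j$. So $(x_n)$ is admissible, and $\nu\le r$.

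*Part 2. When (R) Holds.* Let $M$ be $L$ or $\{0\}$, and assume (R) with $\operatorname{dist}(x,M)$. Every member of a nest is closed, convex, and contains $M$, so it is invariant under translation by $M$. If $(z_n)$ is admissible and $\operatorname{dist}(z_n,M)$ is bounded, we can therefore add elements of $M$ to obtain a bounded admissible sequence. Its weak cluster points lie in $C$, whence

$$\limsup\,\langle y,z_n\rangle\le\sigma_C(y),\qquad y\in\operatorname{dom}\sigma_C.\tag{12}$$

Let $r>\nu$ be real, and let $(x_n)$ be admissible with $f(x_n)\le r$. Suppose that $\operatorname{dist}(x_n,M)\to\infty$ along a subsequence. For fixed $t>0$, apply (12) to a tail of the corresponding sequence $z_n:=tx_n/\operatorname{dist}(x_n,M)$. For large $n$,
$$\operatorname{dist}(z_n,M)=t,\qquad f(z_n)\le\max\{r,0\},\qquad\langle y,z_n\rangle\le\sigma_C(y)+1\quad(y\in F).$$
Since $t$ is arbitrary, this contradicts (R).

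Thus $\operatorname{dist}(x_n,M)$ is bounded, and (12) applies to $(x_n)$. From $r\ge f(x_n)\ge-f^*(-y)-\langle y,x_n\rangle$, we obtain $r\ge\beta$. Hence $\nu\ge\beta$. The reverse inequality follows from $\nu\le\gamma_*\le\beta$.

If $M=\{0\}$, a weak cluster point $x$ of $(x_n)$ lies in $C$ and satisfies $f(x)\le r$. So $\nu=\alpha$. Moreover, (R) then makes the sublevel sets of $f$ on $C$ bounded, so (OP1) is solvable.

*Part 3. When (R) Fails.* It suffices to find an admissible escaping sequence on which $f\le1$. Indeed, Claim B with $b_j\equiv b$ then gives $\nu\le f(b)$ for every $b\in\operatorname{dom}f$, while $\nu\ge\inf_Xf$ is clear.

Let $\pi:X\to X/L$ be the quotient map, and identify $(X/L)^*$ with $L^\perp$. The set $\pi C$ is closed and contains no line, and $\pi^{-1}(\pi C)=C$. Consider the bounded set
$$U:=\{(\pi x/\|\pi x\|,\ 1/\|\pi x\|):\ f(x)\le1,\ \|\pi x\|\ge1\}\subset(X/L)\times\mathbb R.$$

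Let $F\subset\operatorname{dom}\sigma_C$ be finite. Since (R) fails, there is a sequence along which $\|\pi x\|\to\infty$, while $f$ and the members of $F$ stay bounded above. After dividing the sequence by a large constant, we have $f\le1$ along it, by (3). Hence the weak closure of $U$ contains a point $(d,0)$ with $\langle y,d\rangle\le0$ for all $y\in F$. By weak compactness, one such point serves for all $y\in\operatorname{dom}\sigma_C$. For this point, separation gives $\mathbb R_+d\subset\pi C$.

Every point in the weak closure of a bounded subset of a reflexive space is the weak limit of a sequence from that subset (Ref. 13, Section 2.8). So there are $u_n\in X$ with

$$f(u_n)\le1,\qquad t_n:=\|\pi u_n\|\to\infty,\qquad e_n:=\pi u_n/t_n\rightharpoonup d.\tag{13}$$

*Case 1: $d\neq0$.* For fixed $j$, the points $ju_n/t_n$ with $t_n\ge j$ satisfy $f\le1$, and their images converge weakly to $jd$. The Mazur theorem gives $w_j$ with $f(w_j)\le1$ and $\|\pi w_j-jd\|\le1/j$. Then $\operatorname{dist}(w_j,C)\to0$, so $(w_j)$ is admissible.

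As $\pi C$ contains no line, some $y\in\operatorname{dom}\sigma_C$ has $\langle y,d\rangle<0$. Thus $\langle y,w_j\rangle\to-\infty$. The inequality
$$-\langle y,x\rangle\le(\|y\|+\sigma_C(y))\,p(x),\qquad x\in X,$$
now shows that $(w_j)$ escapes.

*Case 2: $d=0$.* By (W), the restriction of $\sigma_C$ to $L^\perp$ has a point of continuity in its domain. By homogeneity, it is bounded above by some $\kappa\ge0$ on a closed ball of radius one in $L^\perp$, with center $y_0$, say. Therefore,

$$\|\pi c\|\le\kappa-\langle y_0,c\rangle,\qquad c\in C.\tag{14}$$

By the Bessaga–Pełczyński selection principle, a normalized weakly null sequence has a basic subsequence (Ref. 13, Chapter 4). We may thus assume that there is $K$ with $|s_n|\le K\|\sum_is_ie_i\|$ for all finite sums, and that
$$\bigcap_N\overline{\operatorname{span}}\,\{e_n:n\ge N\}=\{0\}.$$
Passing to a further subsequence, we also arrange that $t_n\ge2^n$ and $\sum_n|\langle y_0,e_n\rangle|\le1/(2K)$.

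Let $w=\sum_{n\ge N}\lambda_nu_n$ be a finite sum with $\lambda_n\ge0$. Then

$$\sum_n\lambda_n\le2^{1-N}K\|\pi w\|,\qquad|\langle y_0,w\rangle|\le\tfrac12\|\pi w\|.\tag{15}$$

For $c\in C$, (14) gives
$$\|\pi w\|\le\|w+c\|+\kappa-\langle y_0,w+c\rangle+\langle y_0,w\rangle.$$
Together with (15), this yields

$$\|\pi w\|\le2\kappa+2(1+\|y_0\|)\,\|w+c\|.\tag{16}$$

Applying (16) to $w/t$ whenever $w\in t(B-C)$, we obtain $\|\pi w\|\le2(\kappa+1+\|y_0\|)\,p(w)$. By the first inequality in (15), $(u_n)$ escapes.

To check admissibility, let $z$ belong to $\overline{\operatorname{conv}}\,(C\cup\{u_n:n\ge N\})$ for every $N$. Then $z=\lim_N(w_N+c_N)$, where $c_N\in C$ and $w_N$ is a finite nonnegative combination of the $u_n$ with $n\ge N$. By (16), $(\pi w_N)$ is bounded. Its weak cluster points lie in all the closed spans above, so $\pi w_N\rightharpoonup0$. Hence $\pi c_N\rightharpoonup\pi z$, and $z\in C$. □

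Under (1) and (W), the two theorems leave only two possible values for $\gamma_*$.

**Corollary 2.1.** Let (1) and (W) hold. Then
$$\gamma_*=\begin{cases}\alpha,&\text{if (R) holds},\\ \inf_{\hat C}f,&\text{if (R) fails}.\end{cases}$$
If $X=\mathbb R^n$ and $C$ contains no line, then (R) holds if and only if the solution set of (OP1) is nonempty and bounded.

**Proof.** Under (1), we have $\beta=\alpha$ and $\mu=\inf_{\hat C}f$, so the formula follows from Theorems 2.1 and 2.2.

Let $X=\mathbb R^n$ and $L=\{0\}$. If (R) holds, the sublevel sets of $f$ on $C$ are compact. If (R) fails, the vector $d$ in (13) has norm one, and $td\in C$ and $f(td)\le1$ for all $t\ge0$. Thus $d$ is a recession direction of both $C$ and $f$, and the solution set is empty or unbounded. □

For real-valued objectives, we can also say how far the coercivity in Theorem 1.1 can be relaxed by a hypothesis on $f$ alone. The corresponding question for ordinary convex programs in Euclidean space is treated in Ref. 9.

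**Corollary 2.2.** Let $\dim X\ge3$, and let $f$ be real valued. The following are equivalent.

(a) We have $\alpha=\gamma$ for every finite family of closed convex sets with nonempty intersection.

(b) Whenever $\sup_nf(x_n)<\infty$, $\|x_n\|\to\infty$, and $x_n/\|x_n\|\rightharpoonup d$, where $d=0$ is allowed, we have
$$\inf_{t\ge0}f(c+td)=\inf_Xf,\qquad\text{for every }c\in X.$$

**Proof.** Assume (a), take $(x_n)$, $d$, and $c$ as in (b), and let $C:=c+\mathbb R_+d$. Then $k\ge2$, $L=\{0\}$, and (1) and (W) hold. Fix a finite $F\subset\operatorname{dom}\sigma_C$ and $t>0$. For large $n$, the point $z:=tx_n/\|x_n\|$ has norm $t$ and satisfies
$$f(z)\le\max\{f(0),\sup_jf(x_j)\},\qquad\langle y,z\rangle\le1\quad(y\in F).$$
So (R) fails, and Corollary 2.1 gives $\alpha=\gamma_*=\inf_Xf$.

Assume (b), and suppose that $\nu<r<\alpha$ for some $C$. Take an admissible sequence with $f(x_n)\le r$. It has no bounded subsequence, since a weak cluster point would be a point of $C$ with value at most $r$. Along a subsequence, $x_n/\|x_n\|\rightharpoonup d$. For $c\in C$ and $t\ge0$, a tail of the sequence $c+t(x_n-c)/\|x_n\|$ is admissible, so $c+td\in C$. Now (b) gives $\alpha=\inf_Xf\le\nu$, a contradiction. Hence $\nu=\alpha$, and Theorem 2.1 yields (a). □

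Finally, (W) cannot be omitted from Theorem 2.2(iii) or Corollary 2.1. In infinite dimensions, Theorem 2.1 covers gap-free pairs that neither (R) nor $\mu$ detects.

**Example 2.1.** Let $X:=\ell^2\times\mathbb R^2$ and $C:=\ell^2_+\times\{0\}$. Fix a unit vector $s_0\in\mathbb R^2$, and put
$$f(x,s):=\|x^+\|+\|s-s_0\|,$$
where $x^+$ is the positive part of $x$. Then $\alpha=1$, $k=2$, $L=\{0\}$, and $\mu=\inf_Xf=0$. Condition (R) fails, as the points $(-te_n,0)$ show, where $(e_n)$ is the standard basis and $n$ is large relative to $t$.

Nevertheless, $\nu=1$. Since $C$ is a cone, every nest satisfies $D_n+C=D_n$. If $(x_n,s_n)\in D_n$ and $f(x_n,s_n)\le r$, then $(x_n^+,s_n)\in D_n$ is a bounded sequence with the same values of $f$. It has a weak cluster point in $C$, so $r\ge1$. Consequently, every decomposition of $C$ has zero duality gap. By Theorem 2.1(ii), some decomposition has no dual solution.
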